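# Robustness to compositions of two unlabelled shifts generically determines the causal variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Richens and Everitt showed that a causal model can be recovered from an agent that is optimal under all mixtures of local interventions. Their theorem takes the causal variables, the meaning of each intervention and the utility as given. We show that none of these needs to be given, and that two primitive shifts are enough.

We consider an unmediated binary decision in a finite, causally sufficient environment with $N$ parameters. Each shift perturbs every variable independently and is known only by a name. The agent is optimal under mixtures of compositions of length $O(N\log N)$, and its best decision is not the same in all of them. For almost all environments and shifts, its policy then determines the number of variables that affect the utility, their numbers of states, and the action of the shifts up to a change of basis on each variable. If the numbers of states are balanced (for example, all equal and at least five), the policy also determines the graph and the states of every common cause. It then determines the mechanisms and the utility difference up to an explicit, unavoidable ambiguity. The variables and graph are still recovered exactly at sufficiently small regret. Graph recovery can fail with one shift, or with binary variables.

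## 1 Introduction

Where do causal variables come from? A causal model divides the world into variables before it says anything about how they interact, and finding this division is the central problem of causal representation learning (Schölkopf et al., 2021).

Richens and Everitt (2024) proved that robust agents must learn causal models. In their theorem the division is supplied in advance. The agent is told which variable was changed and how, and it must cope with every local intervention. The observer who extracts the model knows the variables, the interventions and the utility.

This leaves open whether the causal structure comes from the agent or from the language in which it is questioned. Suppose that the agent is only told something like "$a$ happened, then $b$, then $a$ again", and that the observer sees only a yes or a no. Must these answers encode any division of the world into variables?

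We show that they must, for finite environments and non-trivial unmediated decisions.

> *For almost every environment and almost every pair of local shifts, optimal decisions under mixtures of short compositions of the two shifts determine the causal variables. When the variables have balanced numbers of states, they also determine the causal graph.*

The number two does not depend on the size of the environment. Both shifts may act on all variables at once. The observer sees no variable and does not know the utility.

The result rests on a feature of Richens and Everitt's local interventions that their proof does not use. A second hard intervention on a variable erases the first, whereas local interventions accumulate. Two generic local shifts generate a Zariski-dense subsemigroup of a product of affine groups, with one factor for each variable. We show that the agent's decisions determine this group together with its factors.

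**Outline of paper.** Section 2 sets up the problem. Section 3 states the results for optimal and regret-bounded agents, shows where identification stops, and interprets the theorems. Section 4 discusses consequences and limitations, and Section 5 covers related work. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal models

The environment is a causal Bayesian network over variables $V_1,\dots,V_n$, with no hidden confounders. Variable $V_i$ has states $1,\dots,m_i$, where $m_i\ge2$. Its parents in the directed acyclic graph $G$ are $\mathrm{pa}_i$. Its *mechanism* gives a probability column vector $p_i(y_{\mathrm{pa}_i})\in\mathbb R^{m_i}$ for each state of its parents. We write $e_t$ for a standard basis vector and $\mathbf 1$ for the all-ones vector.

**Definition 1 (Balance).** Let $m=\min_i m_i$ and $\bar m=\max_i m_i$. The environment is *balanced* if
$$2\bar m(\bar m-1)<m(m-1)(m-2).\tag{1}$$

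*Example:* Balance holds if all variables have the same number of states and this number is at least five. It also holds if each variable has between 10 and 19 states. It places no restriction on the graph.

### 2.2 Decision tasks

The agent chooses $D\in\{0,1\}$ and receives utility $U(D,y_{\mathrm{pa}_U})$. The task is unmediated, meaning that $D$ affects no $V_i$. The agent's observations of the $V_i$, if it has any, are masked, as Richens and Everitt (2024) also allow. Optimal behaviour depends on the utility only through the difference
$$u(y)=U(1,y_{\mathrm{pa}_U})-U(0,y_{\mathrm{pa}_U}).$$
We include $U$ in $G$ as a sink. A *common cause* is a variable with at least two children, where $U$ counts as a child.

### 2.3 Distributional shifts

**Definition 2 (Local shift).** A *local shift* is a tuple $K=(K_1,\dots,K_n)$ of column-stochastic matrices. It replaces each mechanism $p_i$ by $K_ip_i$. The expected advantage of decision 1 after the shift is
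$$f(K)=\sum_y u(y)\prod_{i=1}^n\big[K_i\,p_i(y_{\mathrm{pa}_i})\big]_{y_i}.\tag{2}$$

A local shift applies an independent random map to each variable. It is therefore a mixture of local interventions in the sense of Richens and Everitt. The hard intervention $\mathrm{do}(V_i=t)$ is the case $K_i=e_t\mathbf 1^\top$.

Fix a finite alphabet. Each letter $a$ names a local shift $K_a$ with an unknown set of *targets*, and $K_{a,i}=I$ when $V_i$ is not a target. A word $w=a_1\cdots a_k$ names the composition $K_{w,i}=K_{a_k,i}\cdots K_{a_1,i}$. We put $F(w)=f(K_w)$.

Let $\Sigma_L$ be the set of probability distributions on words of length at most $L$, and extend $F$ linearly to $\Sigma_L$. A *policy* maps each $\mu\in\Sigma_L$ to a distribution over decisions. Its *regret* at $\mu$ is $|F(\mu)|$ times the probability of the worse decision. It is *optimal* if its regret is always zero.

**Definition 3 (World).** A *world* $M$ has a *type*, consisting of $n$, the $m_i$, $G$ and the targets. Its *parameters* are the values of $u$ and the first $m_i-1$ entries of each column of each $p_i$ and each targeted $K_{a,i}$. A world is *generic* if its parameters are algebraically independent over $\mathbb Q$.

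Within each type, the non-generic worlds have Lebesgue measure zero.

**Assumption 1 (Relevance and coverage).** Every variable is an ancestor of $U$ and a target of at least two letters.

The main case is an alphabet of two letters, both of which target everything. Sparse shifts with unknown targets are also covered.

**Assumption 2 (Domain dependence).** There are words $w_+,w_-$ of length at most $L$ with $F(w_+)>0>F(w_-)$.

**Definition 4 (Change of basis).** A *change of basis* is a tuple $g=(g_1,\dots,g_n)$ of invertible matrices whose columns sum to one. For a set $X$ of variables, put $g_X(y,y')=\prod_{j\in X}g_j(y_j,y'_j)$. The world $M^g$ has the type of $M$ and the parameters
$$K'_{a,i}=g_i^{-1}K_{a,i}g_i,\qquad p'_i(y')=g_i^{-1}\sum_y g_{\mathrm{pa}_i}(y,y')\,p_i(y),\qquad u'(y')=\sum_y g_{\mathrm{pa}_U}(y,y')\,u(y),$$
where each sum runs over the joint states of the parents.

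A change of basis never mixes different variables. When $g_i$ is a permutation matrix, it only renames the states of $V_i$.

## 3 Robust adaptation determines the causal variables

We begin with optimal agents. Let
$$L(N)=N+\lceil 2N\log_2(N+1)\rceil+1 .$$

**Theorem 1.** *Let $M$ and $M'$ be generic worlds over the same alphabet, both satisfying Assumption 1. Suppose that $M$ has at most $N$ parameters and satisfies Assumption 2 with $L\ge L(N)$. Suppose that one policy is optimal on $\Sigma_L$ in both worlds. Then the following hold after multiplying $u'$ by a positive constant.*

*(i) **Variables.** We have $n'=n$. After renumbering, $m_i'=m_i$ and the targets agree. There is a change of basis $g$ such that $K'_{a,i}=g_i^{-1}K_{a,i}g_i$ for all $a,i$, and $f'(g^{-1}Kg)=f(K)$ for every local shift $K$.*

*(ii) **Graph and mechanisms.** If $M$ is balanced, then $G'=G$, the matrix $g_i$ is a permutation for every common cause $V_i$, and $M'=M^g$.*

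*(iii) **Labelled shifts.** If $M$ and $M'$ have the same variables and the same shift matrices, then $M'=M$, whatever the numbers of states.*

Proof in Appendix B.

The theorem shows that a single function of the policy returns the stated information for almost every world. Nothing is assumed about the size or graph of the rival world $M'$. Part (iii) is the closest to the setting of Richens and Everitt. It replaces all local interventions by the compositions of two, and it does not need the utility.

The proof has three stages. First, the agent's indifference points give $F$ up to scale on short words, and these values determine $F$ on all words. Second, $F$ determines the algebraic group generated by the shifts, whose minimal normal subgroups correspond to the variables. Third, fixing the parents of $V_i$ makes $f$ depend on $K_i$ only through one vector $K_ip_i$. A different parent set, or a different basis for a common cause, would force $p_i$ to satisfy more equations than a change of basis has parameters.

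### 3.1 Allowing for regret

The discrete structure is recovered exactly even when the agent makes mistakes.

**Theorem 2.** *Fix an alphabet, $N$ and $L\ge L(N)$. There is a decoder, taking as input a policy on $\Sigma_L$ and a number $\delta>0$, with the following property. Let $M$ be a generic world with at most $N$ parameters that satisfies Assumptions 1 and 2. Then there are $\delta_0,\kappa>0$, depending on $M$, such that for every $\delta<\delta_0$ and every policy with regret at most $\delta$ throughout $\Sigma_L$:*

*(i) the decoder returns $n$, the $m_i$ and the targets exactly;*

*(ii) if $M$ is balanced, it also returns $G$ exactly, and it returns $P(x\mid\mathrm{do}(z))$ to within $\kappa\delta$ for all disjoint sets $X,Z$ of common causes.*

*These statements hold up to one renaming of variables and states.*

Proof in Appendix C.

Our last result shows that the ambiguity in Theorem 1(ii) is real, that two shifts are needed, and that some condition on the numbers of states is needed.

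**Theorem 3.**

*(a) If $g_i$ is a permutation for every common cause, then $M^g$ and $M$ have the same $F$. Up to these permutations, they also have the same interventional distributions among the common causes.*

*(b) Let $M$ be generic, with a single letter that targets all variables, and with every variable a parent of $U$. For every directed acyclic graph on the variables, some generic world has that graph and the same shift matrices and $F$ as $M$.*

*(c) Take two letters that target three binary variables $X,Y,Z$, all parents of $U$. There is a positive-measure set of worlds with graph $X\to Z\leftarrow Y$, satisfying Assumption 2, each of which has the same $F$ as a generic world without the edge $Y\to Z$.*

Proof in Appendix D.

For generic $M$ and rational $g$ near the identity, $M^g$ is again a generic world with positive probabilities. So Theorems 1(ii) and 3(a) describe exactly what optimal behaviour reveals about a generic balanced world.

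### 3.2 Interpretation

**Agents.** The next statement follows directly from Theorems 1 and 3(a).

**Corollary 1.** *In a generic balanced world with $N$ parameters, under Assumptions 1 and 2 with $L\ge L(N)$, an optimal policy on $\Sigma_L$ determines the variables and the graph up to renaming. It also determines every interventional distribution among the common causes, and the optimal decision under every local shift of the common causes.*

These shifts include hard interventions, although no word names a hard intervention.

*Example:* A production line has many hidden stages. Heat spikes and vibration each add independent errors to the output of every stage. An inspector reads a possibly uncertain log of these two kinds of event and decides whether to stop the line. The log never mentions a stage. Under the hypotheses of Corollary 1, the inspector's decisions still determine how many stages there are and which of them feed into which.

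**Transfer learning.** Theorem 1(iii) shows that a very small vocabulary of shifts can pose the whole causal discovery problem. Any training data that suffice to find an optimal policy on $\Sigma_L$, for two known generic shifts, also suffice to identify a generic causal model of the ancestors of $U$.

**Causal inference.** Richens and Everitt call a set of queries L2-complete if it determines all interventional queries, and they ask which other sets have this property. Part (iii) gives a generic answer that is generated by two interventions. Theorem 3(b) shows that one generator is not enough.

## 4 Discussion

**Causal representation learning.** An argument that robustness requires causal representations should not assume the variables. Theorem 1(i) obtains them from behaviour. What it assumes is that the shifts act independently on *some* unknown set of variables.

**Shared ontologies.** Suppose that two agents plan with different generic causal models and make the same decisions. Under the hypotheses of Theorem 1, their variables correspond one to one. In the balanced case their graphs agree, and so do their states for every common cause. They may still disagree about the states of a variable with a single effect. Such a variable is a channel between two mechanisms, and its encoding can be changed at one end and undone at the other.

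**Beliefs and goals.** Behaviour does not in general determine an agent's goals (Armstrong and Mindermann, 2018). For optimal agents in generic balanced worlds, composable shifts separate the utility difference from the mechanisms, up to scale and the ambiguity in Theorem 3(a).

**Limitations.** The results concern the information in a policy, and not how the agent computes it. Theorem 1 compares generic worlds, so it does not exclude finely tuned rivals. The shifts must act independently across variables and in the same way each time they occur. The words are short, but there are exponentially many of them, and we do not claim an efficient decoder. The constants in Theorem 2 are not uniform over worlds. Condition (1) is sufficient, but we do not show that it is necessary. In particular, we leave open graph recovery from unlabelled shifts when all variables have three states, or all have four.

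## 5 Related work

The closest work is Richens and Everitt (2024). We take from it the setting, local interventions, and the use of mixtures to turn decisions into numbers. Ceriscioli and Mohan (2025) extend that theorem to mediated tasks. Richens et al. (2025) and Cifuentes (2026) recover transition probabilities from goal-conditioned agents. These results start from given variables or states. Nayebi (2026) derives predictive states from low regret, obtains modularity from block-structured tests, and shows that minimal agents agree up to an invertible recoding. Here the shifts display no block structure to the observer, and the recoding is shown to act on one variable at a time.

Interventional causal representation learning usually starts from observations that contain the latent state. Varıcı et al. (2024) handle unknown multi-node interventions under linear mixing. Lee, Jin and Aragam (2026) use logarithmically many environments in a linear model. Kivva et al. (2021) and Zhang, Wang and Gu (2026) identify discrete latent graphs from their measured children. We observe only a decision, but we use all short compositions of the shifts. Our count of primitive shifts is therefore not a count of environments.

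Several ideas in the proofs come from elsewhere. Higgins et al. (2018) define disentanglement by a product decomposition of a group, and Cohen (2022) treats interventions as composable transformations. Generation by two elements goes back to Kuranishi (1951), and its generic form is familiar from quantum control (Lloyd, 1995). Recovering unknown operations from their compositions, up to a change of basis, is the idea behind gate set tomography (Nielsen et al., 2021). Lemma 4 adapts the stabilisation argument of nonlinear observability (Hermann and Krener, 1977), and Lemma 6 uses Goursat's argument for subgroups of a product. The special role of common causes parallels the three-view identification of latent states (Allman, Matias and Rhodes, 2009).

## 6 Conclusion

The causal knowledge of a robust agent does not have to be put there by the questions it is asked. In almost every finite world satisfying our assumptions, optimal answers to mixtures of short words in two unexplained letters determine the causal variables. In balanced worlds they also determine the graph and the causal relations among all common causes.

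## A Preliminaries

### A.1 Conventions

Except where policies or positivity are mentioned, we allow complex parameters, with columns still summing to one. A polynomial over $\mathbb Q$ that vanishes at one generic world vanishes at all worlds of that type.

We use the following standard facts over $\mathbb C$ (Borel, 1991; Shafarevich, 2013).

- **(F1)** The Zariski closure of a nonempty subsemigroup of a linear algebraic group is a subgroup. Homomorphisms of algebraic groups have closed images, and bijective ones are isomorphisms. Homomorphisms between vector groups are linear. A closed subgroup contains every connected subgroup whose Lie algebra lies in its own.
- **(F2)** The powers of an element of a torus are Zariski dense if its coordinates are multiplicatively independent.
- **(F3)** If $h_1,\dots,h_N\in\mathbb Q[x_1,\dots,x_N]$ are algebraically independent, then $[\mathbb Q(x):\mathbb Q(h)]\le\prod_r\deg h_r$ (Bézout).
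- **(F4)** Let $Z$ be the Zariski closure of the image of a polynomial map over $\mathbb Q$. Call a point of $Z$ generic if it lies on no proper subvariety defined over $\mathbb Q$, or equivalently if its coordinates have transcendence degree $\dim Z$. The generic points of $Z$ are exactly the images of generic points.
- **(F5)** A dominant morphism between irreducible varieties of equal dimension, all defined over $\mathbb Q$, is a finite unramified covering over some smooth dense open set defined over $\mathbb Q$.

### A.2 Two basic lemmas

**Lemma 1 (Counting).** *Let $\mathbb K\subseteq\mathbb L\subseteq\mathbb C$ be fields, and let $\Lambda\subseteq\mathbb C^d$ be a linear subspace defined over $\mathbb L$. Suppose that $\Lambda$ contains $r$ vectors whose $rd$ entries are algebraically independent over $\mathbb K$. Then $r\cdot\operatorname{codim}\Lambda\le\operatorname{trdeg}(\mathbb L/\mathbb K)$.*

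*Proof.* Every vector of $\Lambda$ is an $\mathbb L$-linear function of $\dim\Lambda$ of its entries. Hence $rd\le\operatorname{trdeg}(\mathbb L/\mathbb K)+r\dim\Lambda$. ∎

Fix a variable $i$ and a set $T$ of other variables. For a joint state $y$ of $T$, define the *effect of $i$* to be the polynomial
$$R(y)(v,K)=\sum_t v_t\,f\big(\mathrm{do}(V_T=y,\,V_i=t),\,K\big).$$
Here $\mathbf 1^\top v=0$, and $K$ lists matrices with unit column sums for the variables outside $T\cup\{i\}$. We regard $R(y)$ as its vector of coefficients.

Let $\mathbb K_i$ be the field generated by all parameters except those of $p_i$. The coefficients of $R(y)$ lie in $\mathbb K_i$, because the hard intervention removes $p_i$.

Call $j\in T$ *active* if some directed path from $j$ to $U$ meets $T\cup\{i\}$ only at $j$.

**Lemma 2 (Effects).** *In a generic world:*

*(a) If some directed path from $i$ to $U$ avoids $T$, then $R(y)\ne0$ for all $y$. Otherwise $R(y)=0$ for all $y$.*

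*(b) Suppose that such a path exists. If $j$ is inactive, then $R(y)$ does not depend on $y_j$. If $j$ is active, then any $m-1$ distinct values of $y_j$, with the other coordinates fixed, give linearly independent vectors $R(y)$.*

*Proof.* Delete the edges into $T\cup\{i\}$. The variables that are then not ancestors of $U$ can be summed out of (2) in reverse topological order, each contributing a factor 1. This proves the second claim of (a) and the first claim of (b).

The other two claims say that some polynomial in the parameters is nonzero, so one example of each suffices. Take $K=I$, and let $P$ be a path from $i$ to $U$ that avoids $T$.

For (a), let deterministic mechanisms along $P$ transmit whether $V_i=1$, and let $u$ read this bit. Then $R(y)(v,I)=v_1$.

For (b), follow a path witnessing that $j$ is active until it first meets $P$, at a node $k$. Then $k\ne i,j$, and possibly $k=U$. Transmit $\min(V_i,m)$ along $P$ to $k$. Along the other path, transmit $r$ when $y_j$ is the $r$th chosen value. Let $k$ test the two signals for equality, and transmit the answer to $U$. The $r$th value then gives $R(y)(v,I)=v_r$. The functionals $v_1,\dots,v_{m-1}$ are independent on $\{\mathbf 1^\top v=0\}$, since $m_i\ge m$. ∎

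## B Proof of Theorem 1

### B.1 From decisions to the function $F$

Regard $F$ as a vector indexed by the words of length at most $L$, and put $F^\circ=F/\|F\|$. Given a policy, let $h(\mu)=1$ if it chooses decision 1 with probability at least $1/2$, and let $h(\mu)=-1$ otherwise. Regret at most $\delta$ implies
$$h(\mu)F(\mu)\ge-2\delta.\tag{3}$$

**Lemma 3.** *Under Assumption 2 there is a constant $c_0$, depending only on $F$, with the following property. Let $\eta\ge0$ and let $x$ be a real unit vector. If $h(\mu)F^\circ(\mu)\ge-\eta$ and $h(\mu)x(\mu)\ge-\eta$ for all $\mu\in\Sigma_L$, then $\|x-F^\circ\|\le c_0\eta$.*

*Proof.* It suffices to treat small $\eta>0$. The hyperplane $\ker F$ meets the open positive orthant, so it has a basis of mixtures $\mu_r$.

Mixing $\mu_r$ with $w_+$, with a suitable weight $O(\eta)$, makes $F^\circ>\eta$. At that mixture $h=1$, so $x\ge-\eta$ there. Hence $x(\mu_r)\ge-O(\eta)$. Using $w_-$ in the same way gives $x(\mu_r)\le O(\eta)$.

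Therefore $x=cF^\circ+O(\eta)$ with $|c|=1+O(\eta)$. Finally, $x(w_+)\ge-\eta$ forces $c>0$. ∎

**Lemma 4 (Short words suffice).** *Let $M,M'$ be generic, and let $M$ have at most $N$ parameters. If $F=F'$ on words of length at most $L(N)$, then $F=F'$ on all words.*

*Proof.* Let $\theta$ be the parameter vector of $M$. Let $a\cdot\theta$ be obtained by replacing each $p_i$ with $K_{a,i}p_i$. This substitution has a rational inverse, so it preserves genericity and induces an automorphism $s_a$ of $\mathbb Q(\theta)$. It satisfies $F_{a\cdot\theta}(w)=F_\theta(aw)$.

Put $E_k=\mathbb Q(F(w):|w|\le k)$ and $E_\infty=\bigcup_kE_k$. Then $E_{k+1}$ is generated by $E_0$ and the fields $s_aE_k$. So if $E_{k+1}$ is algebraic over $E_k$, the same holds at every later step. Likewise, if $E_{k+1}=E_k$, then $E_\infty=E_k$. The transcendence degree is at most $N$, so $E_\infty$ is algebraic over $E_N$.

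Choose a transcendence basis $b$ of $E_\infty$ among the $F(w)$ with $|w|\le N$. These polynomials have degree at most $n(N+1)+1\le(N+1)^2$. Extend $b$ by some coordinates $x$ of $\theta$ to a transcendence basis of $\mathbb Q(\theta)$. The coordinates $x$ are algebraically independent over $E_\infty$, so (F3) gives
$$[E_\infty:E_N]\le[E_\infty:\mathbb Q(b)]=[E_\infty(x):\mathbb Q(b,x)]\le(N+1)^{2N}.$$
Each later strict inclusion at least halves $[E_\infty:E_k]$. Hence $E_k=E_\infty$ for $k=L(N)-1$.

For this $k$, write $\Phi(\theta)=(F_\theta(w))_{|w|\le k}$. For each letter $a$ and each $|w|\le k$, there are polynomials $P,Q$ over $\mathbb Q$ with
$$Q(\Phi(\theta))\,F_\theta(aw)=P(\Phi(\theta)),\qquad Q(\Phi(\theta))\ne0.$$
These statements involve only words of length at most $L(N)$, so they also hold at $\theta'$. They therefore hold at every generic world of either type.

It follows that $\Phi(\xi)=\Phi(\xi')$ implies $\Phi(a\cdot\xi)=\Phi(a\cdot\xi')$, for any generic $\xi,\xi'$ of the two types. Induction on the length of the word completes the proof. ∎

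### B.2 Identifying the variables

Let $\Gamma_i$ be the group of invertible complex $m_i\times m_i$ matrices with unit column sums, and put $\Gamma=\prod_i\Gamma_i$. The group $\Gamma_i$ is the full affine group of the hyperplane $\{\mathbf 1^\top x=1\}$. It is connected and has trivial centre. Its subgroup of translations is $\mathcal T_i=\{I+v\mathbf 1^\top:\mathbf 1^\top v=0\}$.

**Lemma 5 (Density).** *In a generic world satisfying Assumption 1, the shifts $K_w$ are Zariski dense in $\Gamma$.*

*Proof.* Their closure $H$ is a subgroup by (F1). Fix $i$ and two letters $a\ne b$ that target it.

Each targeted matrix $K_{a,j}$ has the eigenvalue 1 and $m_j-1$ further eigenvalues. The further eigenvalues can be prescribed arbitrarily, so in a generic world they are jointly algebraically independent.

Use an eigenbasis of $K_{a,i}$, indexed from 0, whose first vector is stationary. The other basis vectors have sum zero. In this basis, $\Gamma_i$ consists of the invertible matrices with row 0 equal to $(1,0,\dots,0)$. Its Lie algebra is spanned by the matrix units $E_{rs}$ with $r\ge1$ and $s\ge0$.

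By (F2), $H$ contains the torus of matrices $\operatorname{diag}(1,t_1,\dots,t_{m_i-1})$ acting on factor $i$ alone. So $\operatorname{Lie}H$ contains the $E_{rr}$ with $r\geq1$. It also contains $K_{b,i}E_{11}K_{b,i}^{-1}$, again on factor $i$ alone. The $(r,s)$ entry of this matrix is $(K_{b,i})_{r1}(K_{b,i}^{-1})_{1s}$. It is nonzero for all $r\ge1$ and $s\ge0$, because $K_{b,i}$ is generic relative to $K_{a,i}$.

The torus acts on $E_{rs}$ by the character $t_r/t_s$, where $t_0=1$. For $r\ne s$ these characters are distinct and nontrivial. Since $\operatorname{Lie}H$ is stable under the torus, it contains each such $E_{rs}$ with $r\ge1$. Thus $\Gamma_i\subseteq H$ for every $i$. ∎

**Lemma 6.** *Let $M,M'$ be generic worlds satisfying Assumption 1, with $F=F'$ on all words. Then Theorem 1(i) holds, and*
$$f'(g^{-1}Kg)=f(K)\tag{4}$$
*for every tuple $K$ of matrices with unit column sums.*

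*Proof.* **Step 1: every nontrivial normal subgroup of $\Gamma$ contains some $\mathcal T_i$.** Let $x$ be an element of the subgroup with $x_i\ne I$. If $x_i$ has nontrivial linear part, take the commutator of $x$ with a suitable element of $\mathcal T_i$. If $x_i$ is a translation, take the commutator with a dilation of factor $i$. Either way we obtain a nontrivial element of $\mathcal T_i$. Conjugation by $\Gamma_i$ is transitive on such elements, which proves the claim. In particular, the $\mathcal T_i$ are exactly the minimal normal subgroups of $\Gamma$.

**Step 2: no $\mathcal T_i$ leaves $f$ invariant.** Suppose that $f(xK)=f(K)$ for all $x\in\mathcal T_i$ and $K\in\Gamma$. By continuity the same holds for singular $K$. Translations carry any hard intervention on $V_i$ to any other. So the effect of $i$ with $T=\emptyset$ is zero, contrary to Lemma 2(a).

**Step 3: the groups are isomorphic.** Let $H\subseteq\Gamma\times\Gamma'$ be the closure of the pairs $(K_w,K'_w)$. By (F1) and Lemma 5, $H$ is a group that projects onto both factors. We have $f(K)=f'(K')$ for all $(K,K')\in H$.

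The set $\{x:(x,I)\in H\}$ is a normal subgroup of $\Gamma$. It leaves $f$ invariant, since $f(xK)=f'(K')=f(K)$ whenever $(K,K')\in H$. By Steps 1 and 2 it is trivial. The same holds with the factors exchanged. Hence $H$ is the graph of an isomorphism $\psi:\Gamma\to\Gamma'$ of algebraic groups.

**Step 4: the isomorphism is a change of basis.** The map $\psi$ matches the minimal normal subgroups, and it is linear on each of them. So $n=n'$, and after renumbering $m_i=m_i'$ and $\psi(\mathcal T_i)=\mathcal T_i$.

After composing $\psi$ with an inner automorphism, we may assume that it fixes every translation. Then $K$ and $\psi(K)$ act identically on translations by conjugation, so they have the same linear part.

Let $z$ be a point reflection in every factor. Then $\psi(z)$ is also such a reflection. After conjugating by a translation, we may assume that $\psi(z)=z$. So $\psi$ preserves the centraliser of $z$, which is the stabiliser of the centre of the reflection. Elements of this stabiliser are determined by their linear parts, so $\psi$ fixes them. Together with the translations they generate $\Gamma$.

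The original $\psi$ is therefore inner: $\psi(K)=g^{-1}Kg$. This gives (4) on $\Gamma$, and by continuity for singular $K$. The targets agree because $K_{a,i}\ne I$ exactly on the targets. Finally, Lemma 5 and the trivial centre show that $g$ is the only element conjugating every $K_a$ to $K_a'$. So $g$ is real when both worlds are real. ∎

### B.3 Identifying the graph

In this subsection and the next, $M$ and $M'$ are generic, satisfy Assumption 1, and are related by (4).

Fix $i$ and $T\not\ni i$. Let $R$ and $R'$ be the effects of $i$ in the two worlds, and put
$$\tilde R(y')(v,K)=R'(y')(g_i^{-1}v,\,g^{-1}Kg),\qquad p=p_i,\qquad \tilde p=g_ip_i'.$$
The substitution is invertible, so Lemma 2 applies to $\tilde R$ with the graph $G'$.

Under (4), the hard intervention $e_{y'_j}\mathbf 1^\top$ in $M'$ corresponds to $\sum_{y_j}g_j(y_j,y_j')\,e_{y_j}\mathbf 1^\top$ in $M$. Also, $f$ is linear in each matrix. Comparing the changes in the two sides of (4) when $v\mathbf 1^\top$ is added to $K_i$ gives
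$$\tilde R(y')=\sum_y g_T(y,y')R(y).\tag{5}$$
Take $T$ to be all variables other than $i$. Then (5) and Lemma 2(a) show that $\mathrm{pa}_U=\mathrm{pa}'_U$.

Now let $S=\mathrm{pa}_i$ and $S'=\mathrm{pa}'_i$. Every path from $i$ to $U$ in $G'$ avoids $S'$. By (5) with $T=S'$, some path from $i$ to $U$ in $G$ also avoids $S'$. That path avoids $S$ as well, since $G$ is acyclic.

From now on take $T=S\cup S'$. By (5) and Lemma 2(a), **all the vectors $R(y)$ and $\tilde R(y')$ are nonzero.**

Under $\mathrm{do}(V_T=y)$, adding $v\ell^\top$ to $K_i$ changes $f$ by $\ell^\top p(y_S)\cdot R(y)(v,K)$, for any vector $\ell$. The same computation in $M'$, together with (4), gives
$$\sum_y g_T(y,y')\;p(y_S)\otimes R(y)=\tilde p(y'_{S'})\otimes\tilde R(y').\tag{6}$$

**Lemma 7.** *If the worlds are balanced, then $G=G'$.*

*Proof.* Suppose that $S\ne S'$ for some $i$. Put $A=S\setminus S'$, $B=S'\setminus S$ and $C=S\cap S'$, and write $m_X=\prod_{j\in X}m_j$. By symmetry between the worlds we may assume that $m_A\ge m_B$. Then $A\ne\emptyset$. Fix $l\in A$.

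Let $x,x'$ denote states of $A$, and let $z,z'$ denote states of $S'$. Put $\hat R(x,z')=\sum_zg_{S'}(z,z')R(x,z)$. Since $\tilde p$ does not depend on $x'$, we can use (5) to cancel the invertible matrix $g_A$ from (6). This leaves
$$\sum_zg_{S'}(z,z')\,p(x,z_C)\otimes R(x,z)=\tilde p(z')\otimes\hat R(x,z').\tag{7}$$

**Claim.** *Let $\Omega$ be a set of at most $m-2$ states of $V_l$. For every $z'$ there is an $x$ with $x_l\notin\Omega$ and $\hat R(x,z')\ne0$.*

Suppose that the claim fails at $z'$. Fix all coordinates of $x'$ except $x'_l$. By (5),
$$\tilde R(x',z')=\sum_tg_l(t,x_l')\,r_t,$$
where the vectors $r_t$ do not depend on $x_l'$, and $r_t=0$ for $t\notin\Omega$. If $l$ is active in $M'$, the left sides span at least $m-1$ dimensions, which is impossible. If $l$ is inactive in $M'$, they all equal one nonzero vector $r$. Since $g_l$ is invertible with unit column sums, every $r_t$ then equals $r$, which is again impossible. This proves the claim.

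**Case 1: $C=\emptyset$.** Equation (7) becomes $(p(x)-\tilde p(z'))\otimes\hat R(x,z')=0$. Fix $z'$, and apply the claim first with $\Omega=\emptyset$ and then with $\Omega=\{x_l\}$. This gives two different states of $A$ at which $p$ equals $\tilde p(z')$, contrary to genericity.

**Case 2: $C\ne\emptyset$.** Let $\Lambda$ be the space of scalar functions $\varphi$ on the states of $S$ for which some function $\varphi'$ satisfies
$$\sum_zg_{S'}(z,z')\,\varphi(x,z_C)R(x,z)=\varphi'(z')\hat R(x,z')\quad\text{for all }x,z'.$$
This space is defined over $\mathbb K_i(g_j:j\in S')$. By (7), it contains the first $m_i-1$ coordinates of $p$, whose values are algebraically independent over $\mathbb K_i$.

Fix $\Omega$ with $|\Omega|=m-2$. Suppose that $\varphi\in\Lambda$ vanishes whenever $x_l\notin\Omega$. The claim forces $\varphi'=0$. Inverting $g_{S'}$ then gives $\varphi(x,z_C)R(x,z)=0$ everywhere, so $\varphi=0$. Hence
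$$\operatorname{codim}\Lambda\ge(m-2)Q,\qquad\text{where }Q=m_Am_C/m_l .$$
We have $m_C\le Q$. Since $m_C\ge m$, we also have $m_B\le m_A\le Q\bar m/m$. Lemma 1 now gives
$$(m-1)(m-2)Q\le\sum_{j\in S'}m_j(m_j-1)\le(\bar m-1)(m_B+m_C)\le\frac{2\bar m(\bar m-1)}{m}\,Q.$$
This contradicts (1). ∎

### B.4 Identifying the states

Condition (1) implies
$$m\ge5\qquad\text{and}\qquad 2(\bar m-1)<(m-1)(m-2).\tag{8}$$

**Lemma 8.** *If the worlds are balanced, then $g_j$ is a permutation for every common cause $j$, and $M'=M^g$.*

*Proof.* Fix $i$. By Lemma 7, $T=S=S'$. Let $J$ be the set of active $j\in S$ for which $g_j$ is not a permutation. We first show that $J$ is empty. Note that each $g_j$ with $j\in J$ has a column with at least two nonzero entries.

Neither $R$ nor $\tilde R$ depends on the inactive coordinates. So we can cancel their matrices $g_j$ from the left side of (6), at the cost of changing $\tilde p$. Then fix the inactive coordinates and the active coordinates outside $J$. Each of the first $m_i-1$ coordinates of $p$ becomes a function $\varphi$ on the states of $J$ that satisfies
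$$\sum_yg_J(y,y')\,\varphi(y)R(y)\in\mathbb C\,\tilde R(y'),\qquad\text{where }\tilde R(y')=\sum_yg_J(y,y')R(y)\ne0.\tag{9}$$
The values of these functions are algebraically independent over $\mathbb K_i$.

**Case 1: $|J|\in\{1,2\}$.** Choose one column of each $g_j$, $j\in J$, so that the largest number $s$ of nonzero entries in a chosen column is at least 2. Let $y'$ index this choice. The chosen columns have transcendence degree at most $2(s-1)$.

By Lemma 2(b), the vectors $R(y)$ with $g_J(y,y')\ne0$ span at least $\min(s,m-1)$ dimensions. So (9) at $y'$ imposes at least $\min(s,m-1)-1$ independent linear conditions on $\varphi$. Lemma 1 gives
$$(m-1)\big(\min(s,m-1)-1\big)\le2(s-1).$$
If $s\le m-1$, this gives $m\le3$. Otherwise it gives $(m-1)(m-2)\le2(\bar m-1)$. Both contradict (8).

**Case 2: $|J|\ge3$.** Pick $j\in J$ and a column $\gamma$ of $g_j$ with two nonzero entries, say $\gamma_1$ and $\gamma_2$. Put $J_0=J\setminus\{j\}$ and $Q=m_{J_0}$. Write $y=(t,z)$, where $t=y_j$.

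By Lemma 2(b), $R(1,z)$ and $R(2,z)$ are linearly independent. We can therefore choose rational linear functionals $\lambda_1,\lambda_2$ such that $\lambda_2$ vanishes at no $R(y)$ and no $\tilde R(y')$, and such that $\rho=\lambda_1R/\lambda_2R$ satisfies $\rho(1,z)\ne\rho(2,z)$ for all $z$. Indeed, this only requires avoiding the zeros of finitely many nonzero polynomials.

Let $\tilde\rho(z')$ be the value of $\lambda_1\tilde R/\lambda_2\tilde R$ at the column $\gamma$ and the state $z'$. Then (9) implies the $Q$ equations
$$\sum_{t,z}\gamma_t\,g_{J_0}(z,z')\,\varphi(t,z)\,\lambda_2R(t,z)\,\big(\rho(t,z)-\tilde\rho(z')\big)=0,$$
whose coefficients lie in $\mathbb K_i(\gamma,\,g_k:k\in J_0)$.

These equations are independent. To see this, take any function $\chi$ of $z$ and substitute
$$\varphi(1,z)=\frac{\chi(z)}{\gamma_1\lambda_2R(1,z)},\qquad\varphi(2,z)=-\frac{\chi(z)}{\gamma_2\lambda_2R(2,z)},$$
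with $\varphi=0$ elsewhere. The left sides become $\sum_zg_{J_0}(z,z')\,\chi(z)\,(\rho(1,z)-\rho(2,z))$, which is an invertible linear function of $\chi$.

Since $|J_0|\ge2$, we have $1\le Q/m^2$ and $\sum_{k\in J_0}m_k\le |J_0|\,Q/m^{|J_0|-1}\le2Q/m$. Lemma 1 and (8) give
$$(m-1)Q\le(\bar m-1)\Big(1+\sum_{k\in J_0}m_k\Big)<(m-1)Q\,\frac{(m-2)(2m+1)}{2m^2}<(m-1)Q,$$
a contradiction. Hence $J=\emptyset$ for every $i$.

**Common causes.** Let $j$ be a common cause. Take a topological order that ends with $U$, and let $i$ be the first child of $j$. Then $i\ne U$. After leaving $j$, a path to $U$ through another child visits only nodes later than $i$. So $j$ is an active parent of $i$, and $g_j$ is a permutation.

**Mechanisms.** For every $i$, the matrices of all active parents are permutations. So $R(y)=\tilde R(y')$ whenever $g_S(y,y')\ne0$. Equation (6) reduces to $g_ip'_i(y')=\sum_yg_S(y,y')p_i(y)$, as in Definition 4. Applying (4) to hard interventions on all variables of $M'$ gives the formula for $u'$. ∎

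### B.5 Completing the proof

The vector $F'$ is nonzero by genericity. Apply (3) in both worlds with $\delta=0$, and then Lemma 3 with $\eta=0$ and $x=F'/\|F'\|$. This gives $F'=cF$ on words of length at most $L$, for some $c>0$.

Choose $t>0$ transcendental over the parameters of both worlds. Replace $u$ by $tu$ and $u'$ by $(t/c)u'$. Both worlds remain generic, and now $F=F'$ on these words. Lemma 4 extends the equality to all words. Lemma 6 gives (i), and Lemmas 7 and 8 give (ii).

For (iii), Lemma 5 gives $f=f'$ directly, so (4) holds with $g=I$. Balance was not used in deriving (6), which now reads $p_i(y_S)=p_i'(y_{S'})$. A generic mechanism depends on each of its parents, so $S=S'$ and $p_i=p_i'$. We have already shown that $\mathrm{pa}_U=\mathrm{pa}'_U$, and hard interventions on all variables give $u=u'$. ∎

## C Proof of Theorem 2

Let $M$ have type $\tau$ and parameters $\theta$.

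**Estimating $F$.** The decoder chooses a real unit vector $\hat F$ that minimises the continuous function
$$x\mapsto\sup_{\mu\in\Sigma_L}\max\{0,-h(\mu)x(\mu)\}.$$
By (3), the value at $F^\circ$ is at most $2\delta/\|F\|$, and so is the minimum. Lemma 3 gives $\|\hat F-F^\circ\|=O(\delta)$.

**Choosing the type.** There are finitely many types $\sigma$ that satisfy Assumption 1 and have at most $N$ parameters. For each of them, let $Z_\sigma$ be the Zariski closure of the vectors $(F(w))_{|w|\le L}$ of its complex worlds. This is an irreducible cone defined over $\mathbb Q$. Among the types with $\operatorname{dist}(\hat F,Z_\sigma)\le\sqrt\delta$, the decoder returns one that minimises $\dim Z_\sigma$. If any step is undefined, its output is arbitrary.

The sets $Z_\sigma$ are closed and finite in number. So for small $\delta$, the candidates are exactly the types with $F\in Z_\sigma$. Since $F$ is a generic point of $Z_\tau$, every candidate satisfies $Z_\tau\subseteq Z_\sigma$. The chosen type therefore has $Z_\sigma=Z_\tau$.

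By (F4), $F$ is also the vector of a generic complex world of type $\sigma$. Lemmas 4 and 6 hold for complex worlds, and they give (i). In the balanced case, Lemma 7 shows that $\sigma$ is $\tau$ with its variables renumbered. We identify the two types from now on.

**Estimating probabilities.** Assume balance. Let $\Psi(\theta)$ list the probabilities in (ii), which are polynomials in $\theta$. Let $Y$ be the Zariski closure of the pairs $(F_\xi,\Psi(\xi))$ over all complex worlds $\xi$ of type $\tau$. The decoder takes a point of $Z_\tau$ nearest to $\hat F$ and any point of $Y$ above it. It returns the real part of the second component.

By Lemmas 4 to 8 and Theorem 3(a), every generic $\xi$ with $F_\xi=F$ has $\Psi(\xi)$ equal to one of the finitely many renamings of $\Psi(\theta)$. In particular, $\Psi(\theta)$ has a finite orbit under the automorphisms of $\mathbb C$ that fix $\mathbb Q(F)$. So it is algebraic over $\mathbb Q(F)$, and $\dim Y=\dim Z_\tau$. Every point of $Y$ above $F$ is therefore generic. By (F4), its second component is a renaming of $\Psi(\theta)$.

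By (F5), $Z_\tau$ is smooth near $F$ and $Y\to Z_\tau$ is a finite unramified covering there. Scaling $u$ scales $F$ and leaves $\Psi$ unchanged, so the same statements hold at $F^\circ$. The branches of the covering are holomorphic, and hence locally Lipschitz. The chosen point of $Z_\tau$ is within $O(\delta)$ of $F^\circ$. The output is thus within $O(\delta)$ of a renaming of $\Psi(\theta)$. ∎

## D Proof of Theorem 3

**(a)** It suffices to change the basis of one variable $j$ at a time. A permutation only renames a summation index in (2).

Suppose that $j$ has a single child. With the other coordinates fixed, $y_j$ occurs in (2) only in the vector $q=K_jp_j$ and in the child's factor, which we regard as a vector $b$ indexed by $y_j$. The change of basis replaces $q$ by $g_j^{-1}q$ and $b$ by $g_j^\top b$. The sum over $y_j$ is $b^\top q$, which is unchanged.

The same computation applies to $P(x\mid\mathrm{do}(z))$, with hard interventions on $Z$ and with $u$ replaced by the indicator of $V_X=x$. Here $j\notin X\cup Z$, and $b=\mathbf 1$ if the child of $j$ is $U$.

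**(b)** Let $a$ be the letter and put $d=\prod_im_i$. Form the $d$ products $\lambda$ that use one eigenvalue of each $K_{a,i}$. They are distinct by genericity. For any graph, mechanisms and utility, the sequence $k\mapsto F(a^k)$ lies in the span of the sequences $k\mapsto\lambda^k$. By the Vandermonde determinant, it is determined by its first $d$ values.

Consider the linear map $u\mapsto(F(a^k))_{0\le k<d}$ on $\mathbb C^d$. Suppose that each $p_i$ ignores its parents and has a nonzero component along every eigenvector of $K_{a,i}$. Then the entries of $K_{a,i}^kp_i$, as sequences in $k$, span all the eigenvalue sequences of $K_{a,i}$. Their products over $i$ span all $d$ sequences, so the map is invertible. Its determinant is therefore a nonzero polynomial in the mechanisms and the shift, for every graph.

Choose mechanisms $p'$ for the new graph that are algebraically independent over the parameters of $M$. Solve for the real $u'$ that gives the same first $d$ values. Then $F'=F$. The vector $u'$ is the image of $u$ under an invertible matrix over $\mathbb Q(p,p',K_a)$, so the new world is generic.

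**(c)** Write $\varphi(x,y)=P(Z=1\mid x,y)$, and define three $2\times2$ matrices by
$$A_{xy}=u(x,y,2),\qquad B_{xy}=u(x,y,1)-u(x,y,2),\qquad C_{xy}=\varphi(x,y)B_{xy}.$$
With $\beta=(K_Z)_{12}$ and $\alpha=(K_Z)_{11}-(K_Z)_{12}$, equation (2) becomes
$$f(K)=(K_Xp_X)^\top(A+\beta B+\alpha C)\,(K_Yp_Y).\tag{10}$$

Start from a generic world $\theta_0$ without the edge $Y\to Z$. By adding a rational constant to $u$, we can make it satisfy Assumption 2, which is an open condition. At $\theta_0$, the matrix $CB^{-1}$ is diagonal with distinct entries in $(0,1)$.

For every nearby world $\theta$ with the edge, $CB^{-1}$ has distinct real eigenvalues $\varphi'(1),\varphi'(2)\in(0,1)$. Its left eigenvectors, normalised to have sum one, form the columns of a matrix $g$ near $I$. They satisfy
$$g^\top C=\operatorname{diag}(\varphi')\,g^\top B.$$
Define a world $\theta'$ without the edge by
$$p_X'=g^{-1}p_X,\quad K'_{a,X}=g^{-1}K_{a,X}\,g,\quad A'=g^\top A,\quad B'=g^\top B,\quad P'(Z=1\mid x)=\varphi'(x),$$
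leaving the other parameters unchanged. Its probabilities are positive when $\theta$ is close to $\theta_0$. It has $C'=g^\top C$, so (10) gives $F'=F$.

The map $\theta\mapsto\theta'$ is analytic, and it is the identity on worlds without the edge. It is therefore a submersion near $\theta_0$, so preimages of null sets are null. Hence both $\theta$ and $\theta'$ are generic for almost every $\theta$ near $\theta_0$. ∎
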